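\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks
\begin{document}

\title{Near-Optimal Online Learning with Costly Features under Unknown Non-stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that pays for side information has to learn both which features to buy and how to act on them, and both answers may change over time. For this problem, Ghoorchian, Kortukov, and Maghsudi proved a regret bound with leading term $\tilde O(\sqrt{A\bPsi_{tot}}\,\Upsilon_T^{1/3}T^{2/3})$. Here, $A$ is the number of actions, $\bPsi_{tot}$ is the number of partial state vectors, and $\Upsilon_T$ is the number of change points, which is used for tuning. We develop an algorithm whose regret is $\tilde O(\sqrt{AX(S+1)T})$ with high probability, where $X$ is the number of full state vectors and $S$ counts only the switches of the optimal policy. The algorithm does not know $S$, and the mean rewards and costs may change in every round. With $D$ binary features, $X=2^D$, whereas $\bPsi_{tot}=3^D$. A lower bound shows that the dependence on $A$, $X$, $S$, and $T$ is optimal up to logarithmic factors. The guarantee holds against all policy sequences simultaneously. Even without features, it strengthens the recent switching regret bound for oblivious adversarial bandits, from $\log^4 T$ in expectation to $\log^{5/2}T$ with high probability.
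\end{abstract}

%=====================================================================
\section{Introduction}
\label{sec:Intro}
Many repeated decisions begin with a purchase of information. A physician orders tests before choosing a treatment, and a lender requests reports before making an offer. Every additional observation can improve the decision, but it also has a price. When neither the prices nor the benefits are known in advance, the decision-maker has to learn them from the outcomes of her own choices.

Two difficulties arise in such problems. First, the same individual can be seen through many different subsets of features, so an agent that studies each partial view separately learns the same facts many times. Second, prices and outcomes drift. Most of this drift is harmless, because it leaves the best course of action unchanged. An agent that discards her data after every change therefore wastes samples, while one that never does so misses the changes that matter.

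Ghoorchian, Kortukov, and Maghsudi \cite{GKM} formalized this setting as the non-stationary costly contextual (NCC) bandit problem. Consider $A$ actions, $D$ features, $\bPsi_{tot}$ partial state vectors, and $\Upsilon_T\ge1$ change points in $T$ rounds. Their main theorem states that the sliding-window algorithm NCC-UCRL2, with window length $(T/\Upsilon_T)^{2/3}$, has regret
\begin{equation}
\label{eq:old}
\tilde O\Big(\big(\sqrt{A\bPsi_{tot}}+D\big)\Upsilon_T^{1/3}T^{2/3}+\sqrt{2^D\bPsi_{tot}T}\Big).
\end{equation}

In this paper, we determine the minimax regret of the NCC problem up to logarithmic factors. We propose the algorithm NCC-Scout and prove that its regret is $\tilde O(\sqrt{AX(S+1)T})$ with high probability. Here, $X$ is the number of full state vectors, and $S\le\Upsilon_T$ is the unknown number of switches of the optimal policy. The notation $\tilde O$ hides powers of $\log(AXT/\delta)$, where $\delta$ is the failure probability; note that $D\le\log_2X$. The algorithm has two ingredients. The first is an unbiased estimator that shares each reward among all observation sets. The second is a restart rule that fires only after the agent has earned enough to pay for the restart.

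\subsection{Related Works}
\label{subsec:RelatedWorks}
Costly features have been studied with full loss information \cite{Zolghadr} and with bandit feedback \cite{Atan,GKM}, while \cite{Bouneffouf} limits the number of observed features instead of pricing them. The Sim-OOS algorithm of \cite{Atan} assumes a stationary environment and known costs. Both Sim-OOS and NCC-UCRL2 keep one reward estimate for each action and partial state, because directly reusing a reward for other partial states introduces a bias. This is why $A\bPsi_{tot}$ appears in their bounds. We avoid the bias by weighted least squares. Our estimator adapts the one used for adversarial linear bandits \cite{Dani}, and we add a variance bonus as in \cite{ACFS,Bartlett}. The new element is the weighting by a measure that dominates the unknown state distribution, which makes the variance scale with $AX$.

In non-stationary stochastic bandits, the rate $\sqrt{\Upsilon_TT}$ is attainable without knowing $\Upsilon_T$ \cite{AGO,Chen}. The reduction of \cite{WeiLuo} extends this rate to a broad class of optimistic algorithms, so we do not regard the exponent of $T$ alone as our contribution. That reduction, however, inherits the dimension dependence of its base algorithm, and its bound grows with harmless changes too. Bounds that count only the switches of the best action are known for multi-armed bandits \cite{Suk,Abbasi} and for freely observed contexts \cite{SukContext}. They do not cover the choice of an observation set.

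For adversarial multi-armed bandits, EXP3.S \cite{ACFS} has regret $\tilde O(\sqrt{A(S+1)T})$ against sequences with $S$ switches when $S$ is known. No algorithm achieves this for all $S$ against an adaptive adversary \cite{Marinov}. Qian and Wei \cite{QianWei} showed that, against an oblivious adversary, negative regret can pay for additional exploration. Zhang \cite{Zhang} then obtained expected regret $O(\sqrt{A(S+1)T}\log^4T)$ for all $S$ simultaneously. Reference \cite{Zhang} is the closest to our treatment of non-stationarity, and we use its architecture: a main learner trained on separate rounds, challengers on dyadic intervals whose learning rates are inversely proportional to uniform random variables, and a threshold on the challengers' total credit.

Our method differs from \cite{Zhang} in two respects. First, each challenger is played with a probability determined by a balance that never becomes negative. Thus, its loss is controlled even when its estimates are unreliable, as happens here when the state distribution changes. This rule is related to the Prod update \cite{CMS,Sani} and to the bonuses used to combine bandit algorithms \cite{Corral,LZZZ}. Second, crossing the threshold resets a doubling schedule, as in \cite{Chen,WeiLuo}, instead of doubling a learning rate. As a result, each learner needs to compete only with fixed policies.

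Section \ref{sec:ProFor} defines the problem, and Section \ref{sec:strategy} presents NCC-Scout. We state the upper and lower bounds in Section \ref{sec:analysis} and compare them with earlier bounds in Section \ref{sec:compare}. Section \ref{sec:Conclusion} discusses open questions. All proofs are in the Appendix.

%=====================================================================
\section{Problem Formulation}
\label{sec:ProFor}
We follow the notation of \cite{GKM}. The set of \textit{actions} is $\mathcal A=\{1,\dots,A\}$, with $A\ge2$, and the set of \textit{features} is $\mathcal D=\{1,\dots,D\}$. Feature $i$ takes values in a finite set $\mathcal X_i$ with $|\mathcal X_i|\ge2$. A \textit{state vector} $\bphi$ is an element of $\mathcal X=\prod_i\mathcal X_i$. For an \textit{observation set} $\cI\subseteq\mathcal D$, the set $\bPsi^+(\cI)$ consists of the \textit{partial state vectors} that assign a value to exactly the features in $\cI$. We write $\bphi\sim\bpsi$ if $\bphi$ agrees with $\bpsi$ on those features, and we put $\bPsi=\bigcup_{\cI}\bPsi^+(\cI)$. Thus,
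\begin{equation}
X=|\mathcal X|=\prod_{i\in\mathcal D}|\mathcal X_i|,\qquad \bPsi_{tot}=|\bPsi|=\prod_{i\in\mathcal D}\big(1+|\mathcal X_i|\big).
\end{equation}
We allow $D=0$, in which case $X=1$ and the problem is a multi-armed bandit.

The \textit{data} of round $t\in[T]=\{1,\dots,T\}$ consist of a state vector $\bphi_t$, rewards $r_t(a)\in[0,1]$ for $a\in\mathcal A$, and costs $\bc_t[i]\in[0,1]$ for $i\in\mathcal D$. The data of different rounds are independent of each other and of the agent's randomization. Their distributions are unknown, are fixed in advance, and may depend on $t$ arbitrarily. In particular, the rewards and costs can be chosen by an oblivious adversary. We denote the distribution of $\bphi_t$ by $p_t$, and we let $\bar r_t(a,\bphi)=\E[r_t(a)\mid\bphi_t=\bphi]$ and $\bar\bc_t[i]=\E[\bc_t[i]]$.

A \textit{policy} $\pi=(\cI,h)$ consists of an observation set and a map $h:\bPsi^+(\cI)\to\mathcal A$. Let $\Pi$ be the set of all policies. In round $t$, the agent selects $\pi_t=(\cI_t,h_t)$, sees the restriction $\bpsi_t$ of $\bphi_t$ to $\cI_t$, and takes the action $a_t=h_t(\bpsi_t)$. She observes the reward $r_t(a_t)$ and the costs $\bc_t[i]$, $i\in\cI_t$. The \textit{expected gain} of $\pi=(\cI,h)$ is
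\begin{equation}
\rho_t^\pi=\sum_{\bpsi\in\bPsi^+(\cI)}\ \sum_{\bphi\sim\bpsi}p_t(\bphi)\,\bar r_t(h(\bpsi),\bphi)-\sum_{i\in\cI}\bar\bc_t[i]\ \in[-D,1].
\end{equation}

We compare the agent with a sequence of policies $u=(u_1,\dots,u_T)\in\Pi^T$. A round $t\ge2$ is a \textit{break} of $u$ if $u_t\ne u_{t-1}$ or $p_t\ne p_{t-1}$, and $S(u)$ is the number of breaks. Define
\begin{equation}
\cR_T(u)=\sum_{t=1}^T\big[\rho_t^{u_t}-\rho_t^{\pi_t}\big],\qquad
\cR_T(\Pi)=\sum_{t=1}^T\Big[\max_{\pi\in\Pi}\rho_t^\pi-\rho_t^{\pi_t}\Big].
\end{equation}
The second quantity is the \textit{regret} studied in \cite{GKM}. Let $S_T^*$ be the smallest value of $S(u)$ among the sequences that are optimal in every round. The model of \cite{GKM} is the special case in which $p_t$ is constant and the means $(\bar r_t,\bar\bc_t)$ change $\Upsilon_T$ times. In that case, $S_T^*$ is the number of switches of the optimal policy, and $S_T^*\le\Upsilon_T$. \textbf{Table \ref{table:Notations}} collects the main symbols.

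\begin{table}[t]
\caption{Main Symbols.}
\label{table:Notations}
\centering
\begin{tabular}{c|l}
\hline
Notation & Definition\\ \hline
$A$, $D$, $T$ & Numbers of actions, features, and rounds\\
$X$, $\bPsi_{tot}$ & Numbers of full and partial state vectors\\
$\rho_t^\pi$ & Expected gain of policy $\pi$ in round $t$\\
$S(u)$ & Number of rounds in which $u_t$ or $p_t$ changes\\
$S_T^*$ & Smallest $S(u)$ over sequences of optimal policies\\
$K$, $L$ & Dimension and logarithmic factor, defined in (\ref{eq:KL})\\ \hline
\end{tabular}
\end{table}

%=====================================================================
\section{Decision-Making Strategy}
\label{sec:strategy}
We first construct a learner that competes with fixed policies. We then combine copies of it in \textbf{Algorithm \ref{alg:scout}}. Given $\delta\in(0,1)$, we set
\begin{equation}
\label{eq:KL}
K=2AX,\qquad L=\big\lceil 10+3\log(KT/\delta)\big\rceil .
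\end{equation}

\textbf{Linear Representation:}
Let $\mathcal Z=(\bPsi\times\mathcal A)\cup\mathcal D$. Products, quotients, and inequalities of vectors in $\mathbb R^{\mathcal Z}$ are understood coordinate-wise. We represent $\pi=(\cI,h)$ by the vector with entries $x^\pi(\bpsi,a)=\one\{\bpsi\in\bPsi^+(\cI),\,h(\bpsi)=a\}$ and $x^\pi(i)=\one\{i\in\cI\}$. A \textit{randomized policy} is represented by the mean of $x^\pi$. In particular, $x^\circ$ denotes the randomized policy that observes all features and takes a uniformly random action.

Let $\be_{\bpsi}\in\{0,1\}^{\mathcal X}$ be the indicator vector of $\{\bphi:\bphi\sim\bpsi\}$, and let $\boldsymbol\theta_{t,a}\in\mathbb R^{\mathcal X}$ have entries $p_t(\bphi)\bar r_t(a,\bphi)$. Then $\rho_t^\pi=\ip{x^\pi}{f_t}$, where
\begin{equation}
\label{eq:linear}
f_t(\bpsi,a)=\be_{\bpsi}^\top\boldsymbol\theta_{t,a},\qquad f_t(i)=-\bar\bc_t[i].
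\end{equation}
Hence, the $A\bPsi_{tot}$ reward coordinates are known linear functions of only $AX$ unknowns. We estimate these unknowns directly, so that an accurate estimate of $p_t$ is never needed.

\textbf{The Learner:}
A \textit{learner} has a rate $\eta>0$. Before each round, it is given a number $\lambda_t\in\{0\}\cup[2\eta K,1]$ that is determined by the past. If $\lambda_t=0$, the learner is \textit{asleep} and does nothing. Otherwise, it is \textit{awake} and proposes a randomized policy $x_t$. With probability $\lambda_t$, it is then \textit{served}, meaning that the agent draws $\pi_t$ from the proposal and passes the feedback to the learner. Let $\chi_t$ be the indicator of this event.

The learner starts with a \textit{warm-up}, in which it proposes $x^\circ$ until it has been served $4XL$ times. Let $\hat p$ be the empirical distribution of the state vectors seen in these rounds. The learner then fixes the scales
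\begin{equation}
\sigma(\bphi)=2\hat p(\bphi)+\frac1X,\qquad
\sigma(\bpsi,a)=\sigma(\bpsi)=\sum_{\bphi\sim\bpsi}\sigma(\bphi),\qquad \sigma(i)=\frac1D .
\end{equation}
For every observation set $\cI$ and every randomized policy $x$, they satisfy
\begin{equation}
\label{eq:scale}
\sigma(\bpsi)\ge\frac1X,\qquad \sum_{\bpsi\in\bPsi^+(\cI)}\sigma(\bpsi)=3,\qquad \ip{x}{\sigma}\le4 .
\end{equation}

After the warm-up, the learner maintains a distribution $q_t$ over the observation sets and, for each $\bpsi\in\bPsi$, a distribution $y_t(\cdot|\bpsi)$ over the actions. All of them are initially uniform. Let $x_t^{\cI}$ be the randomized policy that observes $\cI$ and draws each $h(\bpsi)$ from $y_t(\cdot|\bpsi)$. The proposal is
\begin{equation}
x_t=(1-\gamma_t)\bar x_t+\gamma_tx^\circ,\qquad\text{where}\quad
\bar x_t=\sum_{\cI}q_t(\cI)x_t^{\cI},\quad \gamma_t=\frac{\eta K}{\lambda_t}\le\frac12 .
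\end{equation}
For each action $a$, define the $X\times X$ matrix
\begin{equation}
\Sigma_{t,a}=\lambda_t\sum_{\bpsi\in\bPsi}\frac{x_t(\bpsi,a)}{\sigma(\bpsi)}\,\be_{\bpsi}\be_{\bpsi}^\top ,
\end{equation}
which is positive definite because $\gamma_t>0$. The estimates $\hat f_t$ and the bonuses $b_t$ are
\begin{align}
\hat f_t(\bpsi,a)&=\chi_t\one\{a_t=a\}\,r_t(a)\,\frac{\be_{\bpsi}^\top\Sigma_{t,a}^{-1}\be_{\bpsi_t}}{\sigma(\bpsi_t)},
& b_t(\bpsi,a)&=\frac{\be_{\bpsi}^\top\Sigma_{t,a}^{-1}\be_{\bpsi}}{\sigma(\bpsi)},\\
\hat f_t(i)&=-\frac{\chi_t\one\{i\in\cI_t\}\,\bc_t[i]}{\lambda_tx_t(i)},
& b_t(i)&=\frac{D}{\lambda_tx_t(i)} .
\end{align}
Put $\tilde f_t=\hat f_t+\eta b_t$ and $\zeta_t(\cI)=\ip{x_t^{\cI}}{\tilde f_t+\eta\tilde f_t^2/\sigma}$. In every awake round after the warm-up, whether served or not, the learner updates
\begin{equation}
\label{eq:update}
y_{t+1}(a|\bpsi)\propto y_t(a|\bpsi)\exp\Big(\frac{\eta\tilde f_t(\bpsi,a)}{\sigma(\bpsi)}\Big),\qquad
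q_{t+1}(\cI)\propto q_t(\cI)\exp\Big(\frac{\eta\zeta_t(\cI)}{8}\Big).
\end{equation}
The quadratic term in $\zeta_t$ compensates an observation set for the cost of learning its actions, in the spirit of the dilated bonuses of \cite{LWL}.

\textbf{Blocks and Scouts:}
NCC-Scout divides time into \textit{blocks}. A block starts in some round $t_0$ and has a nominal length $N=2^k$. We set
\begin{equation}
\label{eq:B}
B_N=L^{3/2}\sqrt{KN},\qquad \eta_0=L/B_N .
\end{equation}
The block has a fresh \textit{main learner} with rate $\eta_0$ and $\lambda_t=1/2$. If $4\eta_0K>1$, this value of $\lambda_t$ is not admissible, and the main learner simply proposes $x^\circ$ throughout.

Let $\cJ$ be the family of dyadic intervals $\{t_0+j2^\ell,\dots,t_0+(j+1)2^\ell-1\}$, where $0\le\ell\le k$ and $0\le j<2^{k-\ell}$. Each $J\in\cJ$ has its own fresh learner, called a \textit{scout}, which runs only during $J$. Its rate $\eta_J$ and its per-round \textit{allowance} $\iota_J$ are
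\begin{equation}
\label{eq:scout}
\eta_J=\frac{\eta_0}{U_J+\alpha_J},\qquad \iota_J=64\eta_JK,\qquad\text{where}\quad\alpha_J=\frac{|J|}{N},
\end{equation}
and the $U_J$ are independent and uniform on $[0,1]$. The scout has a \textit{balance} $W_J$, which is zero before $J$ and is frozen after $J$. In round $t\in J$, it is served with probability
\begin{equation}
\label{eq:lambda}
\lambda_{J,t}=\Lambda_J(W_J)\,\one\{\Lambda_J(W_J)\ge2\eta_JK\},\qquad
\Lambda_J(W)=\min\Big\{\frac1{4L},\ \eta_J(W+K)\Big\}.
\end{equation}
The balances are updated with the normalized realized gain
\begin{equation}
G_t=\frac{1}{D+1}\Big(D+r_t(a_t)-\sum_{i\in\cI_t}\bc_t[i]\Big)\in[0,1].
\end{equation}

\begin{algorithm}[t]
\caption{NCC-Scout}
\label{alg:scout}
\textbf{Input:} Horizon $T$ and confidence parameter $\delta$.
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} Start a block with $N=1$.
\FOR{$t=1,\dots,T$}
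\STATE For each $J\in\cJ$ containing $t$, compute $\lambda_{J,t}$ by (\ref{eq:lambda}) and set $\Delta_{J,t}=0$.
\STATE \label{line:draw} Draw $\omega_t$ uniformly from $[0,1]$ and use it to select one of the following disjoint cases.
\STATE \quad\textit{Main round} (if $\omega_t\le1/2$): serve the main learner.
\STATE \quad\textit{Trial of $J$} (probability $\lambda_{J,t}$): serve scout $J$ and set $\Delta_{J,t}=G_t$.
\STATE \quad\textit{Control of $J$} (probability $\lambda_{J,t}$): play the main learner's proposal, serve no learner, and set $\Delta_{J,t}=-G_t$.
\STATE \quad\textit{Otherwise}: play the main learner's proposal and serve no learner.
\STATE Update the awake learners.
\STATE For each $J\in\cJ$ containing $t$, set $W_J\leftarrow W_J+\iota_J+\Delta_{J,t}$.
\IF{$\sum_{J\in\cJ}W_J\ge800B_N$}
\STATE Raise an \textit{alarm}: start a new block with nominal length $1$ in round $t+1$.
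\ELSIF{the block has lasted $N$ rounds}
\STATE Start a new block with nominal length $2N$ in round $t+1$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

A block of nominal length $N$ is preceded by at least $N-1$ rounds, so $N\le T$. Each round therefore belongs to $k+1\le L$ intervals of $\cJ$, and the trials and controls in line \ref{line:draw} have total probability at most $1/2$. Moreover, an awake scout has $W_J\ge K>1$, so \emph{no balance ever becomes negative}. The $U_J$ can be drawn when they are first needed, and the computation per round is polynomial in $A$, $\bPsi_{tot}$, and $L$.

%=====================================================================
\section{Theoretical Analysis}
\label{sec:analysis}
We begin with a single learner and a fixed comparison policy. This result covers stationary environments, although it allows the rewards and costs to vary.

\begin{theorem}
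\label{thm:static}
Suppose that $p_t$ does not depend on $t$. Run one learner with $\lambda_t=1$ and $\eta=\min\{\sqrt{L/(KT)},1/(2K)\}$. With probability at least $1-\delta$,
\begin{equation}
\max_{\pi\in\Pi}\sum_{t=1}^T\big[\rho_t^\pi-\rho_t^{\pi_t}\big]\le102\,(D+1)\sqrt{AXTL}.
\end{equation}
In a stationary environment, the left-hand side equals $\cR_T(\Pi)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:static}.
\end{proof}

The dimension $AX$ comes from a trace identity: the bonuses, averaged under the proposal, sum to at most $K/\lambda_t$, however many observation sets are in use. The number $\bPsi_{tot}$ enters only through a union bound. Our main result extends the guarantee to all sequences of policies.

\begin{theorem}
\label{thm:main}
With probability at least $1-\delta$, NCC-Scout satisfies
\begin{equation}
\label{eq:main}
\cR_T(u)\le C\,(D+1)L^{5/2}\sqrt{AX\,(S(u)+1)\,T}
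\end{equation}
simultaneously for all $u\in\Pi^T$, where $C=3\cdot10^4$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The proof rests on two facts. Until an alarm is raised, the balances are small, and this limits the advantage of any sequence $u$ over the main learner. When an alarm is raised, the agent has outperformed the main learner by a large margin. If $u$ has had no break since the previous alarm, this margin cancels all the regret incurred in between. Therefore, unnecessary restarts cost nothing. We have not optimized the constant $C$.

\begin{corollary}
\label{cor:dynamic}
Let $\kappa=C^2(D+1)^2L^5AX$. Let $V_T=\sum_{t=2}^T\max_\pi|\rho_t^\pi-\rho_{t-1}^\pi|$, and let $P_T$ be the number of changes of $p_t$. With probability at least $1-\delta$, NCC-Scout satisfies
\begin{equation}
\cR_T(\Pi)\le\min\Big\{\sqrt{\kappa(S_T^*+1)T},\ \ 3(\kappa V_T)^{1/3}T^{2/3}+\sqrt{\kappa(P_T+1)T}\Big\}.
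\end{equation}
In the model of \cite{GKM}, we have $P_T=0$ and $S_T^*\le\Upsilon_T$.
\end{corollary}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

The next theorem shows that the first of these bounds cannot be improved by more than logarithmic factors, even when the number of change points is known. Its proof applies the standard construction of \cite{ACFS} to each state vector and each stationary period.

\begin{theorem}
\label{thm:lower}
Fix $A$, the sets $\mathcal X_i$, and integers $0\le\Upsilon<T$. For every algorithm, there is an environment with a fixed state distribution and at most $\Upsilon$ change points in which
\begin{equation}
\E[\cR_T(\Pi)]\ge\frac1{48}\min\Big\{T,\ \sqrt{AX(\Upsilon+1)T}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The regret never exceeds $(D+1)T$. Thus, Corollary \ref{cor:dynamic} with $\delta=1/(2T)$ and Theorem \ref{thm:lower} determine the minimax expected regret of the NCC problem up to a factor $O((D+1)\log^{5/2}(AXT))$, for all values of the parameters.

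%=====================================================================
\section{Comparison with Existing Bounds}
\label{sec:compare}
Our contribution is theoretical, and we report no experiments. In this section, we compare the guarantees themselves.

\textbf{Dependence on the Features:}
In stationary environments, both Sim-OOS \cite{Atan} and NCC-UCRL2 \cite{GKM} guarantee $\tilde O(\sqrt{(A+2^D)\bPsi_{tot}T})$ when all observation sets are allowed. For binary features, the coefficient of $T$ under the root is $A3^D+6^D$. Theorem \ref{thm:static} replaces it by $A2^D$, up to a factor polynomial in $D$ and logarithmic in the other parameters. The improvement is exponential in $D$ whenever the sizes $|\mathcal X_i|$ are bounded.

\textbf{Dependence on the Changes:}
Relative to (\ref{eq:old}), Corollary \ref{cor:dynamic} replaces $\Upsilon_T^{1/3}T^{2/3}$ by $\sqrt{(S_T^*+1)T}$ and removes the tuning. Applying the reduction of \cite{WeiLuo} to the existing stationary bounds would give at best $\tilde O(\sqrt{A\bPsi_{tot}(\Upsilon_T+1)T})$, or a corresponding bound in terms of the total variation. Suppose that the prices oscillate by a constant amount in every round without altering the optimal policy. Then $\Upsilon_T$ and $V_T$ are of order $T$, and all these bounds are linear in $T$. In contrast, $S_T^*=0$, and our bound is $\tilde O(\sqrt{AXT})$.

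\textbf{Multi-Armed Bandits:}
Let $D=0$ and $A<T$, and let the rewards be an arbitrary deterministic table. This is the setting of \cite{Zhang}, where the expected regret against $S$ switches is $O(\sqrt{A(S+1)T}\log^4T)$. Theorem \ref{thm:main} bounds the realized regret by $O(\sqrt{A(S+1)T}\log^{5/2}(T/\delta))$ for all $S$, with probability at least $1-\delta$. Taking $\delta=1/T$ also improves the bound in expectation.

%=====================================================================
\section{Conclusion}
\label{sec:Conclusion}
We showed that the minimax regret of the NCC problem is $\min\{T,\sqrt{AX(\Upsilon_T+1)T}\}$ up to logarithmic factors. NCC-Scout attains this rate without knowledge of the non-stationarity, and it pays only for changes of the optimal policy or of the state distribution. Since the lower bound holds with free features, having to choose which features to buy increases the worst-case regret by at most logarithmic factors. Several questions remain open. We do not know the optimal logarithmic factor, and our constants are too large to be informative at moderate horizons. We also do not know whether changes of $p_t$ can be omitted from $S(u)$ without losing the dependence on $X$. Finally, it would be interesting to find the minimax rate when the number of observations is limited or the features are acquired sequentially.

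%=====================================================================
\section{Appendix}

\subsection{Notations}
For a randomized policy $x$, let $g_t(x)=(D+\ip{x}{f_t})/(D+1)\in[0,1]$ be its normalized expected gain. We abbreviate $g_t(x^\pi)$ to $g_t(\pi)$, so that $\cR_T(u)=(D+1)\sum_t[g_t(u_t)-g_t(\pi_t)]$. We denote the normalized expected gains of the proposals of the main learner and of scout $J$ by $\mu_t$ and $\nu_{J,t}$, respectively. A break $t$ is \textit{inside} an interval if the interval contains both $t-1$ and $t$. We write $(y)_+=\max\{y,0\}$.

We realize the agent's randomization by independent uniform variables: the $U_J$ of each block, the $\omega_t$, and variables $\omega_t'$ that are used to draw $\pi_t$ from the selected proposal. The symbol $\E_t$ denotes the expectation given the data and the randomization of all rounds before $t$, together with the $U_J$ of the block that contains $t$. We repeatedly use the elementary bounds
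\begin{equation}
K\ge4,\quad 2^D\le X,\quad D^2\le2^{D+1}\le AX,\quad \bPsi_{tot}\le X^2,\quad L\ge\max\{10,\log K,\log(66T)\}.
\end{equation}

\subsection{Auxiliary Results}
The following two lemmas are standard. We include their short proofs.

\begin{lemma}
\label{lem:conc}
Let $\xi_1,\xi_2,\dots$ be adapted to a filtration, and let $\E_t$ be the conditional expectation given the past. Each of the following statements holds with probability at least $1-e^{-L}$, simultaneously for all partial sums.
\begin{enumerate}
\item[(a)] If $|\xi_t|\le1$, then $\sum_t(\xi_t-\E_t\xi_t)\le\sum_t\E_t\xi_t^2+L$.
\item[(b)] If $0\le\xi_t\le1$, then $\sum_t\xi_t\le2\sum_t\E_t\xi_t+L$.
\item[(c)] If $0\le\xi_t\le1$, then $\sum_t\E_t\xi_t\le2\sum_t\xi_t+4L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp(\sum_t(\xi_t-\E_t\xi_t-\E_t\xi_t^2))$ is a nonnegative supermartingale. Ville's inequality gives (a). Parts (b) and (c) follow by applying (a) to $\xi_t$ and to $-\xi_t/2$, respectively, and using $\xi_t^2\le\xi_t$.
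\end{proof}

When we apply this lemma to a subset of the rounds, membership in the subset is determined by the past, and we set $\xi_t=0$ in the other rounds.

\begin{lemma}
\label{lem:hedge}
Let $q_1$ be uniform on $n$ options, and let $q_{t+1}(j)\propto q_t(j)e^{\beta v_t(j)}$, where $\beta>0$ and $\beta v_t(j)\le1$. Then, for every option $j$,
\begin{equation}
\sum_tv_t(j)\le\frac{\log n}{\beta}+\sum_t\ip{q_t}{v_t+\beta v_t^2}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\frac1ne^{\beta\sum_tv_t(j)}\le\prod_t\ip{q_t}{e^{\beta v_t}}\le\prod_t\exp\ip{q_t}{\beta v_t+\beta^2v_t^2}$. Taking logarithms proves the claim.
\end{proof}

\subsection{Main Results}
We prove four lemmas, which concern the estimator, a single learner, a single scout, and a single block, respectively. The proofs of the theorems follow them.

%---------------------------------------------------------------------
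\begin{lemma}
\label{lem:est}
In every awake round after the warm-up, a learner satisfies the following.
\begin{enumerate}
\item[(a)] $\E_t\hat f_t=f_t$.
\item[(b)] $\ip{x_t}{b_t}\le K/\lambda_t$, and hence $\ip{\bar x_t}{b_t}\le2K/\lambda_t$.
\item[(c)] $\eta|\hat f_t|\le\sigma/2$ and $\eta b_t\le\sigma/2$, and hence $\eta|\tilde f_t|\le\sigma$.
\item[(d)] If $p_t(\bphi)\le\sigma(\bphi)$ for all $\bphi$, then $\E_t\hat f_t^2\le\sigma b_t$ and $\E_t\tilde f_t^2\le3\sigma b_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given the past, $(\chi_t,\pi_t)$ is independent of the data of round $t$. Thus, for every $\bpsi'\in\bPsi$,
\begin{equation}
\E_t\big[\chi_t\one\{\bpsi_t=\bpsi',a_t=a\}\,r_t(a)\big]=\lambda_tx_t(\bpsi',a)\,\be_{\bpsi'}^\top\boldsymbol\theta_{t,a}.
\end{equation}
Multiplying by $\be_{\bpsi}^\top\Sigma_{t,a}^{-1}\be_{\bpsi'}/\sigma(\bpsi')$ and summing over $\bpsi'$ gives $\E_t\hat f_t(\bpsi,a)=\be_{\bpsi}^\top\Sigma_{t,a}^{-1}\Sigma_{t,a}\boldsymbol\theta_{t,a}=f_t(\bpsi,a)$. For the costs, the event $\{\chi_t=1,\,i\in\cI_t\}$ has probability $\lambda_tx_t(i)$ and is independent of $\bc_t[i]$.

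(b) We have
\begin{equation}
\lambda_t\ip{x_t}{b_t}=\sum_{a\in\mathcal A}\operatorname{tr}\big(\Sigma_{t,a}^{-1}\Sigma_{t,a}\big)+D^2=AX+D^2\le K .
\end{equation}
The second claim follows from $\bar x_t\le2x_t$ and $b_t\ge0$.

(c) The component $\gamma_tx^\circ$ of the proposal gives $\Sigma_{t,a}\succeq2\eta X\operatorname{diag}(1/\sigma(\bphi))$, because $\lambda_t\gamma_t/A=2\eta X$. Hence $\be_{\bpsi}^\top\Sigma_{t,a}^{-1}\be_{\bpsi}\le\sigma(\bpsi)/(2\eta X)$ for all $\bpsi$. By (\ref{eq:scale}) and the Cauchy--Schwarz inequality,
\begin{equation}
\eta b_t(\bpsi,a)\le\frac1{2X}\le\frac{\sigma(\bpsi)}2,\qquad
\eta|\hat f_t(\bpsi,a)|\le\frac{\sigma(\bpsi)}{2X\sqrt{\sigma(\bpsi)\sigma(\bpsi_t)}}\le\frac{\sigma(\bpsi)}2 .
\end{equation}
For the costs, $\lambda_tx_t(i)\ge\eta K\ge2\eta D^2$, so $\eta|\hat f_t(i)|\le\eta b_t(i)\le1/(2D)$. The bound on $\tilde f_t$ follows because an awake learner has $\eta\le1$.

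(d) The event $\{\chi_t=1,\bpsi_t=\bpsi',a_t=a\}$ has probability $\lambda_tx_t(\bpsi',a)\sum_{\bphi\sim\bpsi'}p_t(\bphi)$, which is at most $\lambda_tx_t(\bpsi',a)\sigma(\bpsi')$. Therefore,
\begin{equation}
\E_t\hat f_t(\bpsi,a)^2\le\sum_{\bpsi'\in\bPsi}\frac{\lambda_tx_t(\bpsi',a)}{\sigma(\bpsi')}\big(\be_{\bpsi}^\top\Sigma_{t,a}^{-1}\be_{\bpsi'}\big)^2=\be_{\bpsi}^\top\Sigma_{t,a}^{-1}\be_{\bpsi}=\sigma(\bpsi)b_t(\bpsi,a).
\end{equation}
Also, $\E_t\hat f_t(i)^2\le1/(\lambda_tx_t(i))=\sigma(i)b_t(i)$. Finally, (c) gives $\E_t\tilde f_t^2\le2\sigma b_t+2\eta^2b_t^2\le3\sigma b_t$.
\end{proof}

%---------------------------------------------------------------------
\begin{lemma}
\label{lem:learner}
Start a learner with rate $\eta$ at the beginning of a fixed interval on which $p_t$ is constant. With probability at least $1-\frac12K^2e^{-L}$, for every $\pi\in\Pi$ and every initial part of the interval,
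\begin{equation}
\label{eq:learner}
\sum_t\big[g_t(\pi)-g_t(x_t)\big]\le\frac{30L}\eta+41\eta K\sum_t\frac1{\lambda_t},
\end{equation}
where both sums run over the awake rounds of that part.
\end{lemma}
\begin{proof}
We first consider the warm-up. By Lemma \ref{lem:conc}(c) applied to $\chi_t$, its awake rounds satisfy $\sum_t\lambda_t\le8XL+4L\le12XL$. Since $\lambda_t\ge2\eta K\ge8\eta X$, there are at most $2L/\eta$ such rounds, and each contributes at most $1$ to the left-hand side of (\ref{eq:learner}).

Let $p$ be the common state distribution. For each $\bphi$, apply Lemma \ref{lem:conc}(c) to $\chi_t\one\{\bphi_t=\bphi\}$ over the warm-up, now including $\chi_t$ in the conditioning. If the warm-up is completed, we obtain $4XL\,p(\bphi)\le8XL\,\hat p(\bphi)+4L$, that is, $p(\bphi)\le\sigma(\bphi)$. On this event, Lemma \ref{lem:est}(d) applies in all later rounds. The boundedness conditions needed below for Lemma \ref{lem:conc} follow from Lemma \ref{lem:est}(c), and they hold whether or not this event occurs.

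From now on, sums run over the awake rounds after the warm-up, and $\Gamma=\sum_t1/\lambda_t$. We decompose
\begin{equation}
\sum_t\ip{x^\pi-x_t}{f_t}=
\underbrace{\sum_t\ip{x^\pi}{f_t-\tilde f_t}}_{E_1}
+\underbrace{\sum_t\ip{x^\pi-\bar x_t}{\tilde f_t}}_{E_2}
+\underbrace{\sum_t\ip{\bar x_t}{\tilde f_t-f_t}}_{E_3}
+\underbrace{\sum_t\ip{\bar x_t-x_t}{f_t}}_{E_4}.
\end{equation}

For $E_1$, apply Lemma \ref{lem:conc}(a) to $-\eta\hat f_t(z)/\sigma(z)$ for each $z\in\mathcal Z$. This yields
\begin{equation}
\sum_t\big[f_t(z)-\hat f_t(z)\big]\le\eta\sum_tb_t(z)+\frac{\sigma(z)L}\eta .
\end{equation}
By (\ref{eq:scale}), it follows that $E_1\le4L/\eta$ for all $\pi$ simultaneously.

For $E_2$, write $\pi=(\cI,h)$. For each $\bpsi\in\bPsi^+(\cI)$, apply Lemma \ref{lem:hedge} to $y_t(\cdot|\bpsi)$ with $\beta=\eta/\sigma(\bpsi)$ and the option $h(\bpsi)$. Summing these bounds and adding the cost coordinates, on which $x^\pi$ and $x_t^{\cI}$ agree, we get
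\begin{equation}
\label{eq:inner}
\sum_t\ip{x^\pi}{\tilde f_t}\le\frac{3\log A}\eta+\sum_t\zeta_t(\cI).
\end{equation}
For every observation set $\cI'$, Lemma \ref{lem:est}(c) and (\ref{eq:scale}) give $|\zeta_t(\cI')|\le2\ip{x_t^{\cI'}}{|\tilde f_t|}\le8/\eta$. By the Cauchy--Schwarz inequality, we also have $\zeta_t(\cI')^2\le16\ip{x_t^{\cI'}}{\tilde f_t^2/\sigma}$. Let $Q_t=\ip{\bar x_t}{\tilde f_t^2/\sigma}$. Applying Lemma \ref{lem:hedge} to $q_t$ with $\beta=\eta/8$ gives
\begin{equation}
\label{eq:outer}
\sum_t\zeta_t(\cI)\le\frac{8D\log2}\eta+\sum_t\ip{\bar x_t}{\tilde f_t}+3\eta\sum_tQ_t .
\end{equation}
By Lemma \ref{lem:est}, we have $0\le\eta^2Q_t/4\le1$ and $\E_tQ_t\le6K/\lambda_t$. Lemma \ref{lem:conc}(b) then yields $\sum_tQ_t\le12K\Gamma+4L/\eta^2$. Since $3\log A+8D\log2\le8L$, combining (\ref{eq:inner}) and (\ref{eq:outer}) gives $E_2\le20L/\eta+36\eta K\Gamma$.

For $E_3$, let $\xi_t=\frac\eta4\ip{\bar x_t}{\hat f_t}$. Then $|\xi_t|\le1/2$, and
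\begin{equation}
\E_t\xi_t^2\le\frac{\eta^2}4\,\E_t\ip{\bar x_t}{\hat f_t^2/\sigma}\le\frac{\eta^2K}{2\lambda_t}.
\end{equation}
Lemma \ref{lem:conc}(a) gives $\sum_t\ip{\bar x_t}{\hat f_t-f_t}\le4L/\eta+2\eta K\Gamma$. The bonuses add at most $2\eta K\Gamma$, so $E_3\le4L/\eta+4\eta K\Gamma$.

Finally, $E_4=\sum_t\gamma_t\ip{\bar x_t-x^\circ}{f_t}\le(D+1)\eta K\Gamma$. The four terms sum to at most $28L/\eta+(41+D)\eta K\Gamma$. Dividing by $D+1$ and adding the warm-up proves (\ref{eq:learner}). The number of applications of Lemma \ref{lem:conc} is $X+|\mathcal Z|+3\le(A+5)X^2\le K^2/2$.
\end{proof}

%---------------------------------------------------------------------
The next lemma shows that a scout turns the advantage of any fixed policy over the main learner into balance. The allowance cancels the term $\sum_t1/\lambda_t$ of (\ref{eq:learner}), so the bound holds however rarely the scout is served.

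\begin{lemma}
\label{lem:scout}
Condition on the history before a block and on its variables $U_J$. Let $J\in\cJ$ be a subset of $[T]$ on which $p_t$ is constant. With probability at least $1-K^2e^{-L}$, the following holds. If the block lasts through the last round of $J$, then the final balance $W_J$ satisfies
\begin{equation}
\label{eq:scoutbound}
\sum_{t\in J}\big[g_t(\pi)-\mu_t\big]\le4LW_J+32B_N(U_J+\alpha_J),\qquad\forall\pi\in\Pi .
\end{equation}
\end{lemma}
\begin{proof}
We drop the subscript $J$ and track the potential $F(W)=\int_0^W\mathrm dy/\Lambda(y)$. The function $\Lambda$ is positive, nondecreasing, and $\eta$-Lipschitz on $[0,\infty)$.

Consider a round in which the scout is asleep and has balance $W$, so that $\Lambda(W)<2\eta K$. We claim that $\Lambda(W+\iota)\le\iota$. This is clear if $\iota\ge1$. If $\iota<1$, then $\Lambda(W+\iota)\le2\eta K+\eta\le\iota$. Hence, the potential increases by at least
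\begin{equation}
\label{eq:asleep}
\frac{\iota}{\Lambda(W+\iota)}\ge1\ge g_t(\pi)-\mu_t .
\end{equation}

Now consider an awake round. Here $\lambda_t=\Lambda(W)$ lies in $[2\eta K,1/(4L)]$, which implies $\eta\le1/320$. The balance changes by $d=\iota+\Delta_t\ge-1$. For $y\ge0$, we have $\Lambda(W+y)\le\lambda_t+\eta y$. For $0\le y\le1$, we have $\Lambda(W-y)\ge\lambda_t-\eta y>0$. Integrating, we obtain, for either sign of $d$,
\begin{equation}
F(W+d)-F(W)\ge\frac1\eta\log\Big(1+\frac{\eta d}{\lambda_t}\Big).
\end{equation}
Put $\xi_t=\eta\Delta_t/\lambda_t$ and $\xi_t'=\xi_t-2\xi_t^2$. Then $|\xi_t|\le1/(2K)\le1/8$ and $\eta\iota/\lambda_t\le32\eta\le1/10$. Using $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, together with $(y+y')^2\le2y^2+2y'^2$, we get
\begin{equation}
\label{eq:step}
F(W+d)-F(W)\ge\frac{\xi_t'}\eta+\frac{4\iota}{5\lambda_t}.
\end{equation}
A trial and a control each have probability $\lambda_t$. Thus, $\E_t\xi_t=\eta(\nu_t-\mu_t)$ and $\E_t\xi_t^2\le2\eta^2/\lambda_t$. Since $|\xi_t'|\le\frac54|\xi_t|$, it follows that
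\begin{equation}
\E_t\xi_t'\ge\eta(\nu_t-\mu_t)-\frac{4\eta^2}{\lambda_t},\qquad \E_t(\xi_t')^2\le\frac{4\eta^2}{\lambda_t}.
\end{equation}
Let $\Gamma$ be the sum of $1/\lambda_t$ over the awake rounds. By (\ref{eq:step}) and Lemma \ref{lem:conc}(a) applied to $-\xi_t'$, the total increase of the potential over these rounds is at least
\begin{align}
\sum_{t\text{ awake}}(\nu_t-\mu_t)-8\eta\Gamma-\frac L\eta+\frac45\cdot64\eta K\Gamma
&\stackrel{(a)}\ge\sum_{t\text{ awake}}(\nu_t-\mu_t)+41\eta K\Gamma-\frac L\eta\nonumber\\
&\stackrel{(b)}\ge\sum_{t\text{ awake}}\big[g_t(\pi)-\mu_t\big]-\frac{31L}\eta,
\end{align}
where $(a)$ uses $K\ge4$ and $(b)$ is Lemma \ref{lem:learner}. Together with (\ref{eq:asleep}) and $F(0)=0$, this gives $\sum_{t\in J}[g_t(\pi)-\mu_t]\le F(W_J)+31L/\eta$.

It remains to bound $F(W_J)$. We have $W_J\le|J|(1+\iota)\le N+64\eta_0KN$, so $1+W_J/K\le66T$. Since $1/\Lambda(y)\le4L+1/(\eta(y+K))$,
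\begin{equation}
F(W_J)\le4LW_J+\frac1\eta\log\Big(1+\frac{W_J}K\Big)\le4LW_J+\frac L\eta .
\end{equation}
Substituting $L/\eta=B_N(U_J+\alpha_J)$ proves (\ref{eq:scoutbound}).
\end{proof}

%---------------------------------------------------------------------
\begin{lemma}
\label{lem:block}
Fix a set $\mathcal C\subseteq\Pi^T$ of at most $T$ sequences. Condition on the history before a block of nominal length $N$, and let $\mathcal B$ be the set of rounds that the block actually occupies. Define $R_{\mathcal B}(u)=\sum_{t\in\mathcal B}[g_t(u_t)-g_t(\pi_t)]$, and let $S_{\mathcal B}(u)$ be the number of breaks of $u$ inside $\mathcal B$. With probability at least $1-3K^2T^2e^{-L}$, every $u\in\mathcal C$ satisfies the following.
\begin{enumerate}
\item[(a)] If $S_{\mathcal B}(u)=0$, then $R_{\mathcal B}(u)\le224B_N-800B_N\one\{\text{the block ends with an alarm}\}$.
\item[(b)] In all cases, $R_{\mathcal B}(u)\le4200\,LB_N\sqrt{S_{\mathcal B}(u)+1}$.
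\end{enumerate}
\end{lemma}
\begin{proof}
Write $B=B_N$, and note that $\eta_0KN=B/L^2$. We assume that the conclusion of Lemma \ref{lem:scout} holds for every interval to which it applies.

We first compare the agent with the main learner. The total allowance paid in the block is at most
\begin{equation}
\sum_{J\in\cJ}\iota_J|J|=\frac{64B}{L^2}\sum_{J\in\cJ}\frac{\alpha_J}{U_J+\alpha_J}.
\end{equation}
The summands on the right are independent, lie in $[0,1]$, and have means $\alpha_J\log(1+1/\alpha_J)\le\alpha_JL$. Moreover, $\sum_J\alpha_J=k+1\le L$. By Lemma \ref{lem:conc}(b), their sum is at most $3L^2$, so the total allowance is at most $192B$.

Let $\Delta_t=\sum_{J\ni t}\Delta_{J,t}$, where at most one term is nonzero. By the sampling rule of Algorithm \ref{alg:scout},
\begin{equation}
\E_t\Delta_t=\sum_{J\ni t,\ \lambda_{J,t}>0}\lambda_{J,t}(\nu_{J,t}-\mu_t)=\E_t\,g_t(\pi_t)-\mu_t .
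\end{equation}
Thus, $m_t=\mu_t+\Delta_t-g_t(\pi_t)$ has conditional mean zero, and $|m_t|\le2$. Lemma \ref{lem:conc}(a), applied to $m_t/(2\sqrt N)$, gives $\sum_{t\in\mathcal B}m_t\le2\sqrt N(1+L)\le B$. The total balance $W\ge0$ at the end of the block equals $\sum_{t\in\mathcal B}\Delta_t$ plus the allowance paid. Hence,
\begin{equation}
\label{eq:account}
\sum_{t\in\mathcal B}\big[\mu_t-g_t(\pi_t)\big]\le193B-W .
\end{equation}

To prove (a), suppose first that $4\eta_0K\le1$. Apply Lemma \ref{lem:learner} to the main learner on the longest initial part of the nominal block on which $p_t$ is constant. If $S_{\mathcal B}(u)=0$, this part contains $\mathcal B$, and $u_t$ is constant on $\mathcal B$. Therefore,
\begin{equation}
\sum_{t\in\mathcal B}\big[g_t(u_t)-\mu_t\big]\le\frac{30L}{\eta_0}+82\eta_0KN\le31B .
\end{equation}
If $4\eta_0K>1$, the same sum is at most $N<4\eta_0KN\le31B$. Adding (\ref{eq:account}) proves (a), since an alarm means that $W\ge800B$.

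To prove (b), let $t_{\max}=\min\{t_0+N-1,T\}$. For the analysis, continue the main learner until $t_{\max}$ as if no alarm were raised. This learner is served exactly when $\omega_t\le1/2$, and it receives no other feedback. Consequently, $(\mu_t)_{t_0\le t\le t_{\max}}$ is a function of the data and of the variables $(\omega_t,\omega_t')$ alone. In particular, it is \emph{independent of} $(U_J)_{J\in\cJ}$. This step requires the environment to be oblivious.

Fix $u\in\mathcal C$ and a deterministic $t_1\in\{t_0,\dots,t_{\max}\}$. Cut $\{t_0,\dots,t_1-1\}$ at the breaks of $u$, and partition each piece into its maximal dyadic subintervals. Each piece contains at most two of these of any given length, hence at most $2L$ in total. Call the resulting family $\cJ(u,t_1)$. For $J$ in this family, define
\begin{equation}
Y_J=\sum_{t\in J}\big[g_t(u_t)-\mu_t\big],\qquad
s_J=\min\Big\{1,\Big(\frac{Y_J}{32B}-\alpha_J\Big)_+\Big\}.
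\end{equation}
Conditionally on the whole sequence $(\mu_t)$, the variables $(s_J-U_J)_+$ are independent, lie in $[0,1]$, and have means $s_J^2/2$. By Lemma \ref{lem:conc}(c),
\begin{equation}
\label{eq:square}
\frac12\sum_{J\in\cJ(u,t_1)}s_J^2\le2\sum_{J\in\cJ(u,t_1)}(s_J-U_J)_++4L .
\end{equation}
We take a union bound over the at most $T^2$ pairs $(u,t_1)$. We may then let $t_1$ be the actual last round of the block. The following sums run over $\cJ(u,t_1)$, which has at most $2L(S_{\mathcal B}(u)+1)$ members.

All these intervals end before $t_1$, no alarm was raised in the block before round $t_1$, and all balances are nonnegative. Therefore, $\sum_JW_J\le800B$. Since $u_t$ and $p_t$ are constant on each $J$, inequality (\ref{eq:scoutbound}) gives $(s_J-U_J)_+\le LW_J/(8B)$. Thus, $\sum_J(s_J-U_J)_+\le100L$, and (\ref{eq:square}) yields $\sum_Js_J^2\le408L$.

Next, we have $Y_J\le4LW_J+32B(s_J+\alpha_J)$. If $s_J<1$, this follows from the definition of $s_J$. If $s_J=1$, it follows from (\ref{eq:scoutbound}) and $U_J\le1$. The intervals are disjoint, so $\sum_J\alpha_J\le1$. By the Cauchy--Schwarz inequality,
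\begin{align}
\sum_JY_J&\le3200LB+32B\sqrt{2L(S_{\mathcal B}(u)+1)\cdot408L}+32B\nonumber\\
&\le4115\,LB\sqrt{S_{\mathcal B}(u)+1}+32B .
\end{align}
Round $t_1$ adds $g_{t_1}(u_{t_1})-\mu_{t_1}\le1\le B$, and (\ref{eq:account}) adds at most $193B$. Since $L\ge10$, this proves (b).

The block has at most $2N$ learners. Hence, the total failure probability is at most $(2NK^2+2+T^2)e^{-L}\le3K^2T^2e^{-L}$.
\end{proof}

%---------------------------------------------------------------------
\subsubsection{Proof of Theorem \ref{thm:static}}
\label{app:static}
\begin{proof}
If $T<4KL$, the normalized regret is at most $T\le2\sqrt{KTL}$. Otherwise, $\eta=\sqrt{L/(KT)}$, and Lemma \ref{lem:learner} gives $\sum_t[g_t(\pi)-g_t(x_t)]\le71\sqrt{KTL}$ for all $\pi$. Lemma \ref{lem:conc}(a), applied to $-\sqrt{L/T}\,g_t(\pi_t)$, gives $\sum_t[g_t(x_t)-g_t(\pi_t)]\le2\sqrt{TL}\le\sqrt{KTL}$. We add these bounds, multiply by $D+1$, and use $72\sqrt2\le102$. The failure probability is at most $K^2e^{-L}\le\delta$.
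\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
\begin{proof}
For each attainable value $S\in\{0,\dots,T-1\}$, choose a sequence that maximizes $\sum_t\rho_t^{u_t}$ subject to $S(u)=S$. These sequences form a deterministic set $\mathcal C$ with $|\mathcal C|\le T$, and it suffices to prove (\ref{eq:main}) for $u\in\mathcal C$. There are at most $T$ blocks. Thus, the conclusions of Lemma \ref{lem:block} hold for all of them with probability at least $1-3K^2T^3e^{-L}\ge1-\delta$. We work on this event and fix $u\in\mathcal C$.

The alarms divide $[T]$ into \textit{episodes}. Let $T_j$ be the length of episode $j$, let $S_j$ be the number of breaks inside it, and let $R_j$ be the sum of $R_{\mathcal B}(u)$ over its blocks. These blocks have nominal lengths $1,2,4,\dots,N$ for some $N$, and all but the last run to completion. Hence, $N\le T_j$ and
\begin{equation}
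B_1+B_2+B_4+\dots+B_N\le\frac{B_N}{1-2^{-1/2}}\le3.5B_N .
\end{equation}
If $S_j=0$ and the episode ends with an alarm, Lemma \ref{lem:block}(a) gives
\begin{equation}
\label{eq:free}
R_j\le(224\cdot3.5-800)B_N\le0 .
\end{equation}
For every episode, Lemma \ref{lem:block}(b) gives
\begin{equation}
\label{eq:episode}
R_j\le14700\,L^{5/2}\sqrt{KT_j(S_j+1)} .
\end{equation}
By (\ref{eq:free}), we need to count only the last episode and the episodes with $S_j\ge1$. Over these episodes, $\sum_j(S_j+1)\le2S(u)+1$ and $\sum_jT_j\le T$. Summing (\ref{eq:episode}) and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}
\frac{\cR_T(u)}{D+1}\le14700\,L^{5/2}\sqrt{KT(2S(u)+1)}\le29400\,L^{5/2}\sqrt{AX(S(u)+1)T}.
\end{equation}
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:dynamic}}
\label{app:cor}
\begin{proof}
The first bound is (\ref{eq:main}) for a sequence of optimal policies with $S_T^*$ breaks. If $V_T=0$, then $S_T^*=P_T$, and the second bound follows. Otherwise, cut $[T]$ into consecutive intervals of length $n=\lceil(\kappa T^2/V_T^2)^{1/3}\rceil$, where the last one may be shorter. On each interval, let $u$ use a policy that is optimal in its first round. In each later round of the interval, this policy is suboptimal by at most twice the variation within the interval. Since $S(u)\le T/n+P_T$, Theorem \ref{thm:main} gives
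\begin{equation}
\cR_T(\Pi)\le2(n-1)V_T+T\sqrt{\kappa/n}+\sqrt{\kappa(P_T+1)T}.
\end{equation}
Substituting the value of $n$ proves the second bound.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
\begin{proof}
Let $M=\Upsilon+1$, $n=\lfloor T/M\rfloor$, and $\varepsilon=\frac16\min\{1,\sqrt{AX/n}\}$. The state distribution is uniform, and all costs are zero. We divide the first $Mn$ rounds into $M$ periods of length $n$. For each period $j$ and state vector $\bphi$, we draw an action $a^\star(j,\bphi)$ uniformly and independently. In period $j$ and state $\bphi$, the rewards are Bernoulli, with mean $1/2+\varepsilon$ for this action and mean $1/2$ for the others. The remaining rounds keep the distribution of the last period and contribute nonnegative regret.

Let $\pi_t(\bphi)$ be the action that $\pi_t$ would take if the state vector were $\bphi$. The regret in a round $t$ of period $j$ is
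\begin{equation}
\label{eq:lowerregret}
\frac\varepsilon X\sum_{\bphi\in\mathcal X}\one\{\pi_t(\bphi)\ne a^\star(j,\bphi)\}.
\end{equation}
Fix $(j,\bphi)$ and all other values of $a^\star$. Let $\mathbb P^a$ be the law of the interaction through period $j$ when $a^\star(j,\bphi)=a$. We include the full state vectors and the agent's randomization in the interaction. Let $\mathbb P^0$ be the corresponding law when all actions have mean $1/2$ at $(j,\bphi)$. Let $n_a$ count the rounds of period $j$ with $\pi_t(\bphi)=a$, so that $\sum_an_a=n$. Since $\bphi_t$ is uniform and independent of $\pi_t$, the chain rule gives
\begin{equation}
\mathrm{KL}(\mathbb P^0\|\mathbb P^a)=\frac{\E^0[n_a]}{X}\cdot\frac12\log\frac1{1-4\varepsilon^2}\le\frac{4\varepsilon^2\,\E^0[n_a]}X .
\end{equation}
By Pinsker's inequality, $\E^a[n_a]\le\E^0[n_a]+n\varepsilon\sqrt{2\E^0[n_a]/X}$. Averaging over $a$ and using Jensen's inequality, we get
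\begin{equation}
\frac1A\sum_{a\in\mathcal A}\E^a[n_a]\le\frac nA+n\varepsilon\sqrt{\frac{2n}{AX}}\le\frac n2+\frac{\sqrt2\,n}6\le\frac{3n}4 .
\end{equation}
By (\ref{eq:lowerregret}), the expected regret, averaged over $a^\star$, is at least $Mn\varepsilon/4$. Since $n\ge T/(2M)$, this is at least $\frac1{48}\min\{T,\sqrt{AXMT}\}$. Some choice of $a^\star$ attains at least the average.
\end{proof}

%=====================================================================
\begin{thebibliography}{99}
\bibitem{GKM} S. Ghoorchian, E. Kortukov, and S. Maghsudi, ``Online learning with costly features in non-stationary environments,'' arXiv:2307.09388, 2023.
\bibitem{Zolghadr} N. Zolghadr, G. Bart\'ok, R. Greiner, A. Gy\"orgy, and C. Szepesv\'ari, ``Online learning with costly features and labels,'' in \textit{NeurIPS}, 2013.
\bibitem{Atan} O. Atan and M. van der Schaar, ``Data-driven online decision making with costly information acquisition,'' arXiv:1602.03600, 2016.
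\bibitem{Bouneffouf} D. Bouneffouf, I. Rish, G. A. Cecchi, and R. F\'eraud, ``Context attentive bandits: Contextual bandit with restricted context,'' in \textit{IJCAI}, 2017.
\bibitem{Dani} V. Dani, T. P. Hayes, and S. M. Kakade, ``The price of bandit information for online optimization,'' in \textit{NeurIPS}, 2007.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \textit{SIAM Journal on Computing}, vol. 32, no. 1, pp. 48--77, 2002.
\bibitem{Bartlett} P. L. Bartlett, V. Dani, T. P. Hayes, S. M. Kakade, A. Rakhlin, and A. Tewari, ``High-probability regret bounds for bandit online linear optimization,'' in \textit{COLT}, 2008.
\bibitem{AGO} P. Auer, P. Gajane, and R. Ortner, ``Adaptively tracking the best bandit arm with an unknown number of distribution changes,'' in \textit{COLT}, 2019.
\bibitem{Chen} Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei, ``A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free,'' in \textit{COLT}, 2019.
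\bibitem{WeiLuo} C.-Y. Wei and H. Luo, ``Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach,'' in \textit{COLT}, 2021.
\bibitem{Suk} J. Suk and S. Kpotufe, ``Tracking most significant arm switches in bandits,'' in \textit{COLT}, 2022.
\bibitem{Abbasi} Y. Abbasi-Yadkori, A. Gy\"orgy, and N. Lazi\'c, ``A new look at dynamic regret for non-stationary stochastic bandits,'' \textit{Journal of Machine Learning Research}, vol. 24, 2023.
\bibitem{SukContext} J. Suk and S. Kpotufe, ``Tracking most significant shifts in nonparametric contextual bandits,'' in \textit{NeurIPS}, 2023.
\bibitem{Marinov} T. V. Marinov and J. Zimmert, ``The Pareto frontier of model selection for general contextual bandits,'' in \textit{NeurIPS}, 2021.
\bibitem{QianWei} J. Qian and C.-Y. Wei, ``Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses,'' arXiv:2602.07418, 2026.
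\bibitem{Zhang} M. Zhang, ``Toward optimal switching regret for multi-armed bandits with oblivious adversary,'' arXiv:2609.13547, 2026.
\bibitem{CMS} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \textit{Machine Learning}, vol. 66, pp. 321--352, 2007.
\bibitem{Sani} A. Sani, G. Neu, and A. Lazaric, ``Exploiting easy data in online optimization,'' in \textit{NeurIPS}, 2014.
\bibitem{Corral} A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, ``Corralling a band of bandit algorithms,'' in \textit{COLT}, 2017.
\bibitem{LZZZ} H. Luo, M. Zhang, P. Zhao, and Z.-H. Zhou, ``Corralling a larger band of bandits: A case study on switching regret for linear bandits,'' in \textit{COLT}, 2022.
\bibitem{LWL} H. Luo, C.-Y. Wei, and C.-W. Lee, ``Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses,'' in \textit{NeurIPS}, 2021.
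\end{thebibliography}
\end{document}
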